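\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\def\e{\varepsilon}
\def\Re{\operatorname{Re}}
\def\Im{\operatorname{Im}}
\def\arsinh{\operatorname{arsinh}}
\def\U{\mathcal U}
\def\M{\mathcal M}
\def\E{\mathcal E}
\title{Asymptotically optimal recursive predictors for discrete time processes with exponential energy decay at the highest frequency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One-step-ahead prediction is considered for real sequences whose Z-transform is bounded on the unit circle by $\exp(-c|z+1|^{-q})+\nu$. Here $q\ge1$ and $c>0$ are given, and $\nu\ge0$ is a known noise level. The least worst-case error of stable, linear, time-invariant recursive predictors of order $n$ is found up to a factor $1+o(1)$, as $n\to\infty$ and $\nu\to0$ independently. Predictors attaining it are constructed. For $\nu=0$ and $q>1$, the error is $\exp(-(C+o(1))n^{1-1/q})$ with an explicit $C$. As $\nu\to0$, there is a sharp threshold $\tau_q\log(1/\nu)$ for the order, above which these predictors are asymptotically as accurate, in the worst case, as any causal predictor.

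{\rm Index terms} --- Discrete time systems, gain--phase relations, minimax prediction, recursive filters, Szeg\H{o} minimum problem.

MSC 2020 classification: 93E10, 60G25, 41A20, 30H10.
\end{abstract}

\section{Introduction}
This paper concerns the accuracy with which a single trajectory of a discrete time process can be predicted when its spectrum vanishes rapidly at one frequency. By the Szeg\H{o}--Kolmogorov theorem, a stationary process is determined by its past exactly when the logarithm of its spectral density is not integrable. Dokuchaev \cite{D12} gave a constructive pathwise counterpart. For sequences with $|X(z)|\le\exp(-c|z+1|^{-q})$ on the unit circle, where $q>1$, he exhibited causal convolutions whose prediction error tends to zero uniformly. These predictors were later applied to bounded non-vanishing signals \cite{D23b}. For signals with a spectrum gap, rational predictors with one multiple pole on the circle were suggested in \cite{D23a}. Rates of convergence have been studied for predictors that combine the last $n$ observations, beginning with Rosenblatt \cite{Ro}; see the survey \cite{BG}. For the spectra above, Borichev, Kononova and Sodin \cite[Corollary 15]{BKS} proved that the least root mean square error $e_n$ of such predictors satisfies
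\begin{equation}\label{bks}
\log(1/e_n)\asymp n^{(q-1)/(q+1)}\quad(q>1),\qquad \log(1/e_n)\asymp\log n\quad(q=1).
\end{equation}

These results do not tell how well a stable filter of a given order can predict. The transfer functions of \cite{D12} are irrational, and no rate is given for them. The relation between their accuracy and their amplification of noise was left open there. The predictors in (\ref{bks}) have all their poles at the origin, and the constants in the exponent are not determined.

We allow arbitrary stable poles and add noise of level $\nu$. For every $q\ge1$, we find the minimax error of order $n$ up to a factor tending to one as $n\to\infty$ and $\nu\to0$, and we construct predictors that attain it (Theorem \ref{ThM}). Without noise and for $q>1$, the power $(q-1)/(q+1)$ in (\ref{bks}) rises to $(q-1)/q$. For example, for $q=2$ the error is $(1+o(1))e^{-\sqrt{cn}}$, whereas (\ref{bks}) has $n^{1/3}$ in the exponent. With small noise, a recursion of order about $\tau_q\log(1/\nu)$ is asymptotically minimax among all causal predictors, including nonlinear ones, and the constant $\tau_q$ cannot be reduced.

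The proof builds on several known ideas. The lower bound uses Bode's formula for a filter whose gain is given in one band and whose phase is given in the other \cite{Bo}. If there is no noise and all poles are put at $z=-1$, the problem becomes one for polynomials with an exponential weight on the line. That theory goes back to Rakhmanov \cite{Ra} and Mhaskar and Saff \cite{MS} (see \cite{LL}), and our noise-free constants are those of its equilibrium problem. Signed equilibrium measures were used for weighted rational approximation in \cite{BRS}. The device of discretizing a measure and moving the zeros off the axis is taken from Totik \cite{To}. To our knowledge, the optimality among all pole locations, the joint asymptotics in $n$ and $\nu$, and the threshold are new.

Section \ref{secMain} contains the definitions and the theorem, and Section \ref{secProof} contains the proofs. Section \ref{secRob} derives, for $q>1$, the asymptotic relation between accuracy and noise amplification. Section \ref{secCon} comments on the scope of the results.

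\section{Definitions and main result}\label{secMain}
For a real sequence $x\in\ell_2$ indexed by the integers, let $X(z)=\sum_t x(t)z^{-t}$. Let $q\ge1$, $c>0$ and $r\in[2,\infty]$ be given. For $\nu\in[0,1]$, let $\U_\nu=\U_\nu(q,c)$ be the class of all such $x$ with
\[
|X(e^{i\omega})|\le w:=\exp\left(-c|e^{i\omega}+1|^{-q}\right)+\nu\quad\text{a.e.}
\]
Thus $\U_0$ is the class $\U(c)$ of \cite{D12}. The elements of $\U_\nu$ are exactly the sums of a process from $\U_0$ and a noise whose Z-transform is bounded by $\nu$.

A causal predictor is any map $x\mapsto\widehat x$ such that $\widehat x(t)$ depends only on $t$ and on the values of $x$ up to time $t$. Its worst-case error is
\[
\E_r(\nu)=\sup_{x\in\U_\nu}\|x(\cdot+1)-\widehat x(\cdot)\|_{\ell_r}.
\]
\begin{definition}
A recursive predictor of order at most $n$ is the causal convolution defined by
\[
\widehat x(t)=\sum_{j=1}^n\alpha_j\widehat x(t-j)+\sum_{j=0}^{n-1}\gamma_jx(t-j),
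\]
where the coefficients are real and all zeros of $z^n-\sum_j\alpha_jz^{n-j}$ lie in $|z|<1$. We write $E_r(n,\nu)$ for the infimum of $\E_r(\nu)$ over these predictors, and $E_r^*(\nu)$ for the infimum over all causal predictors.
\end{definition}

For a convolution predictor with transfer function $\widehat K$, we call $R=1-\widehat K/z$ the error filter. The error filters of recursive predictors of order at most $n$ are exactly the real rational functions of degree at most $n$ with all poles in $|z|<1$ and with value $1$ at $z=\infty$.

We use the variables $s=(z-1)/(z+1)$ and $\xi=\tan(\omega/2)$. The exterior of the unit disc becomes $\Pi=\{\Re s>0\}$, the point $z=\infty$ becomes $s=1$, and $e^{i\omega}$ becomes $i\xi$. The mean of an even function of $\omega$ is its integral over $[0,\infty)$ against $d\sigma=2\,d\xi/(\pi(1+\xi^2))$. Put
\[
\beta=2^{-q}c,\quad Q(\xi)=\beta(1+\xi^2)^{q/2},\quad f=-\log w=-\log(e^{-Q}+\nu),\quad S(\nu)=\int_0^\infty f\,d\sigma .
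\]
For $0<a<\infty$ and $a\le b\le\infty$, let $\Omega=[0,\infty)\setminus(a,b)$ and
\[
W(s)=\left(\frac{1+s^2/b^2}{1+s^2/a^2}\right)^{1/2},\qquad V(\xi)=\frac{|W(i\xi)|}{W(1)},
\]
where the branch in $\Pi$ is positive for $s>0$. For real $n\ge0$, define
\[
\M(n,\nu;a,b)=\int_\Omega fV\,d\sigma+\frac{\pi n}2\int_a^bV\,d\sigma,\qquad M(n,\nu)=\inf_{a\le b}\M(n,\nu;a,b).
\]
The function $M$ is nondecreasing in $n$, and the choice $a=b$ gives $M(n,\nu)\le S(\nu)$. Finally, let
\[
A_q=\frac{2\,\Gamma((q+1)/2)}{\sqrt\pi\,\Gamma(q/2)},\qquad
\tau_q=\frac{2q}{\pi^2}\max_{y>0}\int_0^1v^{q-1}\log\left|\frac{y+v}{y-v}\right|dv .
\]
For instance, $\tau_1=4\pi^{-2}\log(1+\sqrt2)\approx0.357$ and $\tau_2\approx0.486$. The sign $\sim$ means that the ratio tends to one.

\begin{theorem}\label{ThM}
Let $q\ge1$, $c>0$ and $r\in[2,\infty]$.
\begin{itemize}
\item[(i)] As $n\to\infty$ and $\nu\to0$ independently, with $\nu=0$ allowed,
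\[
E_r(n,\nu)\sim e^{-M(n,\nu)} .
\]
This is attained by $\widehat K=z(1-R)$ with
\begin{equation}\label{pred}
R=\frac{R_0(s+\eta)}{R_0(1+\eta)}\left(\frac{B+1}{B+s}\right)^k,\qquad R_0(s)=\prod_j\frac{1+s^2/a_j^2}{1+s^2/b_j^2},
\end{equation}
where the parameters are specified in Section \ref{secProof}.
\item[(ii)] If $q>1$, then, as $n\to\infty$,
\[
\log\frac1{E_r(n,0)}\sim\frac{q}{2(q-1)}(A_qc)^{1/q}\,n^{1-1/q}.
\]
Moreover, $E_r(n,0)\sim e^{-\sqrt{cn}}$ for $q=2$, and $E_r(n,0)\sim\left(c/(4\pi en)\right)^{c/\pi}$ for $q=1$.
\item[(iii)] Let $\nu\downarrow0$, $L=\log(1/\nu)$ and $n=n(\nu)$. If $\liminf n/L>\tau_q$, then $E_r(n,\nu)\sim E_r^*(\nu)$. If $\limsup n/L<\tau_q$, then there is $\delta>0$ such that, for all small $\nu$,
\[
E_r(n,\nu)\ge\exp(\delta L^{1-1/q})\,E_r^*(\nu).
\]
\item[(iv)] There is one sequence of recursive predictors whose errors tend to zero uniformly on each of the classes $\U_0(q,c)$, $q\ge1$, $c>0$. If $q$ is taken in $(0,1)$ instead, then $E_r^*(0)>0$.
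\end{itemize}
\end{theorem}

By linearity, statement (iv) contains both predictability assertions of \cite[Theorem 1]{D12}. It is qualitative, and the boundary $q=1$ is the one given by Szeg\H{o}'s condition. The main content of the theorem is in (i)--(iii).

\section{Proofs}\label{secProof}
Below, $C$ denotes positive constants depending only on $q$ and $c$. For a convolution predictor, the error has Z-transform $zRX$. Hence
\begin{equation}\label{norms}
\int_0^\infty|R|w\,d\sigma\le\E_r(\nu)\le\operatorname*{ess\,sup}|R|w .
\end{equation}
For the left inequality, take $X=w\overline R/|R|$ and evaluate the error at $t=-1$. The right one follows from Parseval's identity and $\|\cdot\|_{\ell_r}\le\|\cdot\|_{\ell_2}$.

Hardy spaces will be those of the exterior of the disc, transported to $\Pi$. We call a holomorphic function in $\Pi$ symmetric if it is real for $s>0$. We need two standard forms of the Schwarz formula \cite{Du}. A symmetric $F\in H^1$ satisfies
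\begin{equation}\label{S1}
F(s)=\frac2\pi\int_0^\infty\frac{s\,\Re F(iy)}{s^2+y^2}\,dy .
\end{equation}
A holomorphic $F$ with bounded imaginary part belongs to $H^3$ and satisfies
\begin{equation}\label{S2}
F(s)-F(s_0)=\frac i\pi\int_{-\infty}^\infty\Im F(iy)\left(\frac1{s-iy}-\frac1{s_0-iy}\right)dy .
\end{equation}

The function $W$ is bounded apart from inverse square root singularities at $\pm ia$, so $W\in H^{3/2}$. Its value at $i\xi$ is $|W|$ for $\xi\in\Omega$ and $-i|W|$ for $\xi\in(a,b)$. Let $G$ be symmetric with bounded imaginary part, and write $G(i\xi)=u(\xi)+i\varphi(\xi)$. Applying (\ref{S1}) to $GW\in H^1$ at $s=1$ gives Bode's formula
\begin{equation}\label{bode}
G(1)=\int_\Omega uV\,d\sigma+\int_a^b\varphi V\,d\sigma .
\end{equation}
In particular, $\int_\Omega V\,d\sigma=1$. Directly from the definition,
\begin{equation}\label{Vb}
V(\xi)\le\overline V(\xi):=\left(\frac{1+a^2}{|a^2-\xi^2|}\right)^{1/2}\ \ (\xi<b),\qquad V(\xi)\le1\ \ (\xi>b),
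\end{equation}
and $V=\overline V$ if $b=\infty$. The substitution $\xi=a\cosh v$ yields
\begin{equation}\label{gap}
\frac\pi2\int_a^bV\,d\sigma\le\frac\pi2\int_a^\infty\overline V\,d\sigma=\arsinh\frac1a\le\frac1a .
\end{equation}
Since $q\ge1$, we have $\M(n,0;a,b)=\infty$ for finite $b$. Therefore
\begin{equation}\label{M0}
M(n,0)=\inf_{a>0}\left\{Y(a)+n\arsinh\frac1a\right\},\qquad
Y(a)=\frac{2\beta\sqrt{1+a^2}}\pi\int_0^a\frac{(1+\xi^2)^{q/2-1}}{\sqrt{a^2-\xi^2}}\,d\xi .
\end{equation}
For $a\ge2$, we have $Y(a)\le Ca^{q-1}\log a$. Taking $a=n^{1/q}$ and using $f\le Q$, we get
\begin{equation}\label{Mb}
M(n,\nu)\le M(n,0)\le Cn^{1-1/q}\log n,\qquad n\ge2^q .
\end{equation}

We begin with the lower bounds. The first one is classical.
\begin{lemma}\label{Llow}
\begin{itemize}
\item[(i)] For any $q>0$ and $\nu\ge0$ with $S(\nu)<\infty$, we have $E_r^*(\nu)\ge e^{-S(\nu)}$. Equality holds if $\nu>0$.
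\item[(ii)] If $1\le a\le b$, then $E_r(n,\nu)\ge\exp(-\M(n,\nu;a,b)-C/a)$.
\end{itemize}
\end{lemma}

{\it Proof of Lemma \ref{Llow}}. Let $F$ be the symmetric outer function with modulus $w$ and with value $e^{-S(\nu)}$ at $z=\infty$. The two processes with transforms $\pm F$ belong to $\U_\nu$, vanish for $t<0$, and equal $\pm e^{-S(\nu)}$ at $t=0$. Every causal predictor gives the same $\widehat x(-1)$ for both, which proves the inequality in (i). If $\nu>0$, the error filter $e^{-S(\nu)}/F$ gives equality by (\ref{norms}).

To prove (ii), we may assume that $\M$ is finite. Let $R$ be an error filter of degree at most $n$, regarded as a function of $s$. For each zero $s_j\in\Pi$, replace the factor $s-s_j$ by $s+\overline{s_j}$. This preserves the modulus on the imaginary axis and does not decrease it at $s=1$. After a possible change of sign, we obtain a real rational function $R_*$ with no zeros or poles in $\Pi$ and with $R_*(1)\ge1$.

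Up to a positive constant, the numerator and denominator of $R_*$ are products of monic linear and quadratic factors with nonnegative coefficients. In the open first quadrant, a linear factor has argument in $(0,\pi/2)$ and a quadratic factor has argument in $(0,\pi)$. So $G=\log R_*$ has bounded imaginary part, and $\varphi(\xi)\le\pi n/2$ for $\xi>0$, wherever the poles are. Now (\ref{bode}) and Jensen's inequality for the probability measure $V\,d\sigma$ on $\Omega$ give
\begin{align*}
0\le G(1)&\le\M(n,\nu;a,b)+\int_\Omega V\log(|R|w)\,d\sigma\\
&\le\M(n,\nu;a,b)+\log\int_0^\infty|R|w\,d\sigma+\int_\Omega V\log V\,d\sigma .
\end{align*}
By (\ref{Vb}), the last integral is at most $\int_0^a\overline V\log\overline V\,d\sigma$. On $[0,a/2]$, use $\overline V\log\overline V\le\overline V^2-1=(1+\xi^2)/(a^2-\xi^2)$. On $[a/2,a)$, use $\overline V\le\sqrt2(1-\xi^2/a^2)^{-1/2}$ and $d\sigma\le Ca^{-2}d\xi$. Each part is at most $C/a$, and (\ref{norms}) completes the proof. $\Box$

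\medskip
In Lemmas \ref{Lw}--\ref{Ldisc} we assume that $0<\nu\le1$. Put $\mu=\max(q,2)$ and
\[
p(\xi)=\xi f'(\xi)=\frac{q\beta\,\xi^2(1+\xi^2)^{q/2-1}}{1+\nu e^{Q(\xi)}}=P(\xi^2).
\]
The function $P$ is real analytic on $(-1,\infty)$ and positive on $(0,\infty)$, and $P(0)=0$. Both $p$ and $p'$ decay faster than any power at infinity.

\begin{lemma}\label{Lw}
\begin{itemize}
\item[(i)] The function $\chi=1/P$ is strictly convex on $(0,\infty)$. Consequently, $p$ increases up to some point $\xi_*$ and decreases after it.
\item[(ii)] The function $p(\xi)/\xi^\mu$ is nonincreasing on $(0,\infty)$.
\item[(iii)] For $T\ge1$, we have $|f'|+|f''|\le CT^{2q-2}$ on $[0,T]$.
\end{itemize}
\end{lemma}

{\it Proof of Lemma \ref{Lw}}. Let $v=\xi^2$ and $\alpha=1-q/2\le1/2$. Then $q\beta\chi=\chi_0+\nu\chi_1$, where $\chi_j=e^{jQ}(1+v)^\alpha/v$. With $\zeta=1+1/v>1$ and $Z=jqQ/2$, logarithmic differentiation in $v$ gives
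\begin{align*}
(1+v)^2\chi_j''/\chi_j&=(Z-\zeta+\alpha)^2-\alpha Z+\zeta^2-\alpha\\
&=(Z-\zeta+\alpha/2)^2+\tfrac34\alpha^2+\zeta^2-\alpha(\zeta+1)>0 .
\end{align*}
This proves (i). Statement (ii) is read off from the formula for $p$. Statement (iii) follows from $|f'|\le|Q'|$ and $|f''|\le|Q''|+(Q')^2$. $\Box$

\medskip
Next we construct a function for which the bound obtained from (\ref{bode}) is an equality. For $0<a\le b<\infty$, let
\begin{equation}\label{g}
g(s)=\frac2{\pi W(s)}\int_\Omega\frac{|W(iy)|\,p(y)}{s^2+y^2}\,dy,\qquad G(s)=f(0)+\int_0^sg(s')\,ds',
\end{equation}
and write again $G(i\xi)=u(\xi)+i\varphi(\xi)$. Let also
\[
\varphi_0(\xi)=\frac1\pi\int_0^\infty f'(y)\log\left|\frac{\xi+y}{\xi-y}\right|dy,\qquad N(\nu)=\frac2\pi\max_{\xi>0}\varphi_0(\xi).
\]

\begin{lemma}\label{Lext}
For every real $m\in(0,N(\nu)]$, there are $0<a\le b<\infty$ such that $G$ is continuous on $\overline\Pi\cup\{\infty\}$ and the following holds.
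\begin{itemize}
\item[(i)] $u\le f$, with equality on $\Omega$.
\item[(ii)] The function $\varphi$ increases strictly from $0$ to $\pi m/2$ on $[0,a]$, is constant on $[a,b]$, and decreases strictly to $0$ on $[b,\infty)$.
\item[(iii)] $G(1)=\M(m,\nu;a,b)=M(m,\nu)$. For $m=N(\nu)$, this number is $S(\nu)$.
\end{itemize}
\end{lemma}

{\it Proof of Lemma \ref{Lext}}. {\it Step 1: boundary values.} Fix any $a\le b$. By (\ref{S1}) applied to $W$, for $s\in\Pi$ near any point of the imaginary axis,
\[
g(s)=\frac{P(-s^2)}s+\frac2{\pi W(s)}\int_\Omega|W(iy)|\,\frac{P(y^2)-P(-s^2)}{y^2+s^2}\,dy .
\]
The integral is holomorphic near that point. So $g$ is continuous up to the axis, except possibly for inverse square root singularities at $\pm ib$.

Put $J(y)=|W(iy)|f'(y)$. The integrand in (\ref{g}) equals
\begin{equation}\label{parts}
\tfrac12J(y)\,\partial_y\log(s^2+y^2).
\end{equation}
As $s\to\infty$ with the parameters fixed, the range $y<|s|/2$ contributes $O(|s|^{-2})$. So does the remaining range, by integration by parts and the rapid decay of $J$ and $J'$. Since $W(\infty)=a/b$, we get $g(s)=O(|s|^{-2})$. Thus $g\in H^1$, and $G$ is continuous on $\overline\Pi\cup\{\infty\}$. By symmetry, $\varphi(0)=\varphi(\infty)=0$.

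Define
\[
I(\xi)=\int_\Omega|W(iy)|\,\frac{p(y)-p(\xi)}{y^2-\xi^2}\,dy .
\]
Since $u'+i\varphi'=ig(i\xi)$, we have, for $\xi\ne a,b$,
\begin{equation}\label{bv}
u'=f',\quad\varphi'=\frac{2I}{\pi|W|}\quad\text{on }\Omega;\qquad
u'=f'-\frac{2I}{\pi|W|},\quad\varphi'=0\quad\text{on }(a,b).
\end{equation}
Furthermore,
\[
\frac{I(\xi)}{p(\xi)}=-\int_\Omega|W(iy)|\,p(y)\,\frac{\chi(y^2)-\chi(\xi^2)}{y^2-\xi^2}\,dy
\]
is strictly decreasing in $\xi>0$, by Lemma \ref{Lw}(i). Hence $I$ changes sign at most once, from plus to minus.

{\it Step 2: the case $m=N(\nu)$.} If $a=b$, then $W=1$, and $G$ is the function
\[
G_0(s)=f(0)+\frac2\pi\int_0^\infty f'(y)\arctan(s/y)\,dy,
\]
with boundary values $f+i\varphi_0$. Since $\varphi_0(0)=\varphi_0(\infty)=0$, Step 1 shows that $\varphi_0$ increases strictly up to some $\xi_1$ and then decreases strictly. So (i) and (ii) hold for $m=N(\nu)$ with $a=b=\xi_1$.

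{\it Step 3: admissible pairs.} For $a<b$, put
\[
\theta=\frac ab,\qquad D(a,b)=\int_a^b\frac{I(\xi)}{|W(i\xi)|}\,d\xi,\qquad m(a,b)=\frac2\pi\varphi(a).
\]
The functions $D$ and $m(a,b)$ are continuous, by dominated convergence after rescaling the intervals of integration. Call a pair admissible if $D=0$. For such a pair, $I$ changes sign inside $(a,b)$. By (\ref{bv}), $f-u$ vanishes on $\Omega$, and on $(a,b)$ it first increases and then decreases. Thus (i) and (ii) hold with $m(a,b)$ in place of $m$.

We claim that every admissible pair satisfies
\begin{equation}\label{mm}
\frac2\pi\varphi_0(\xi_1/\theta)\le m(a,b)\le\frac{f(\infty)-f(0)}{\log(1/\theta)} .
\end{equation}
Apply (\ref{S2}) to $G$, and let $s\to\infty$ and $s_0\to0$ along the real axis. This gives $f(\infty)-f(0)=\frac2\pi\int_0^\infty\varphi(y)\,dy/y$. As $\varphi\ge0$, the right inequality follows. Next, (\ref{S1}) applied to $G_0-G$ gives
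\[
\varphi_0(\xi)-\varphi(\xi)=\frac{2\xi}\pi\int_a^b\frac{f(y)-u(y)}{y^2-\xi^2}\,dy,\qquad\xi\notin[a,b].
\]
This is nonnegative and nondecreasing on $(0,a)$, and nonpositive on $(b,\infty)$. So $\varphi_0$ increases on $[0,a]$, whence $a\le\xi_1$. Also $\varphi_0(a)\ge\varphi(a)=\varphi(b)\ge\varphi_0(b)$, whence $b>\xi_1$. Therefore $\xi_1<b\le\xi_1/\theta$ and $\varphi(a)\ge\varphi_0(b)\ge\varphi_0(\xi_1/\theta)$. This proves (\ref{mm}).

{\it Step 4: the case $m<N(\nu)$.} By (\ref{mm}), there are $0<\theta_1<\theta_2<1$ such that admissible pairs have $m(a,b)<m$ when $\theta=\theta_1$, and $m(a,b)>m$ when $\theta=\theta_2$. The following two limits are uniform in $\theta\in[\theta_1,\theta_2]$.

Let $b\to0$. The part of $I(b)$ with $y\le\xi_*$ is nonnegative, and the rest tends to $\theta\int_{\xi_*}^\infty p(y)y^{-2}dy>0$. Thus $I>0$ on $(a,b)$, and $D>0$.

Let $b\to\infty$. The part of $I(a)$ with $y\ge\xi_*$ is nonpositive, and $a^2$ times the rest tends to $-\int_0^{\xi_*}p(y)\,dy<0$. Thus $I<0$ on $(a,b)$, and $D<0$.

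So there is a rectangle $[\theta_1,\theta_2]\times[b_-,b_+]$ in the $(\theta,b)$ plane with $D>0$ on the side $b=b_-$ and $D<0$ on the side $b=b_+$. By compactness, for a large constant $\Lambda$, the function
\[
m(a,b)-m+\Lambda(2\theta-\theta_1-\theta_2)|D(a,b)|
\]
is negative on the side $\theta=\theta_1$ and positive on the side $\theta=\theta_2$. The Poincar\'e--Miranda theorem \cite{Ku} states that two continuous functions with these sign patterns have a common zero. It is an admissible pair with $m(a,b)=m$.

Finally, by (i), (ii) and (\ref{bode}), we have $G(1)\le\M(m,\nu;a',b')$ for all $a'\le b'$, with equality at $(a,b)$. This proves (iii). $\Box$

\medskip
From now on, $a$, $b$ and $G$ are those of Lemma \ref{Lext}, and
\[
\rho=g(0)=\frac2\pi\int_\Omega|W(iy)|\,\frac{p(y)}{y^2}\,dy .
\]
We need estimates that are uniform in $\nu$.

\begin{lemma}\label{Lest}
\begin{itemize}
\item[(i)] $\Re g\le\mu^2\rho/2$ in $\Pi$.
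\item[(ii)] If $m\ge2^q$, then $\rho\le Cm^{1-1/q}\log m$ and $a\ge m^{1/q}/(C\log m)$.
\item[(iii)] If $1\le T\le a/2$, $s\in\overline\Pi$ and $|s|\le T/2$, then $|g(s)-\rho|\le C(\rho|s|^2T^{-2}+T^{2q})$.
\item[(iv)] If $\nu\to0$, then $N(\nu)\to\infty$. If, in addition, $a\to\infty$, then $\rho\to\infty$.
\end{itemize}
\end{lemma}

{\it Proof of Lemma \ref{Lest}}. By Lemma \ref{Lw}(ii) and the inequality $1-v^\mu\le\frac\mu2(1-v^2)$ on $[0,1]$,
\[
\frac{p(y)-p(\xi)}{y^2-\xi^2}\le\frac\mu2\,\frac{p(\max(y,\xi))}{\max(y,\xi)^2}.
\]
On $(0,a)$, the function $|W(i\xi)|$ is nondecreasing and at least $1$. Splitting $I(\xi)$ at $y=\xi$, we obtain from (\ref{bv}) that
\[
\varphi'(\xi)\le\frac\mu2\left(\rho+\frac{2p(\xi)}{\pi\xi}\right),\qquad 0<\xi<a .
\]
Lemma \ref{Lw}(ii) also gives $\rho\ge\frac2\pi\int_0^\xi p(y)y^{-2}dy\ge2p(\xi)/(\pi(\mu-1)\xi)$. Hence $\varphi'\le\mu^2\rho/2$ on $(0,a)$, while $\varphi'\le0$ beyond $a$. Since $g\in H^1$ and $\Re g(i\xi)=\varphi'(|\xi|)$, statement (i) follows.

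We have $|W(iy)|\le(1-y^2/a^2)^{-1/2}$ for $y<a$ and $|W(iy)|\le1$ for $y>b$. Also $p(y)\le Cy^2$ for $y\le1$. So the range $y\le1$ contributes at most $C$ to $\rho$. For $0<s\le1$ we have $W(s)\le1$, and (\ref{g}) gives $g(s)\ge\rho/2-C$. As $f(0)\ge-\log2$, it follows that $\rho\le2G(1)+C$. Now (\ref{Mb}) gives the first bound in (ii). The second follows from $\pi m/2=\varphi(a)\le a\mu^2\rho/2$.

To prove (iii), split the integral for $W(s)g(s)-\rho$ at $y=T$. For $y>T$,
\[
\left|\frac1{s^2+y^2}-\frac1{y^2}\right|\le\frac{4|s|^2}{3T^2y^2},
\]
so this range contributes $O(\rho|s|^2T^{-2})$. On $[0,T]$ we have $|J'|\le CT^{2q-2}$ by Lemma \ref{Lw}(iii), and $J(0)=0$. Integration of (\ref{parts}) by parts shows that its integral over $[0,T]$ is $O(T^{2q-1}\log2T)=O(T^{2q})$, both at $s$ and at $0$. It remains to use $1/W(s)=1+O(|s|^2a^{-2})$.

As $\nu\to0$, we have $M(N(\nu),\nu)=S(\nu)\to\int Q\,d\sigma=\infty$. Then (\ref{Mb}) and the monotonicity of $M$ imply $N(\nu)\to\infty$. The last assertion follows from $\rho\ge\frac2\pi\int_0^af'(y)\,dy/y$, Fatou's lemma, and $\int_0^\infty Q'(y)\,dy/y=\infty$. $\Box$

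\medskip
We now approximate $e^{G-G(1)}$ by a stable rational function. For the integers $1\le j<(m+1)/2$, define $a_j\in(0,a)$ and $b_j\in(b,\infty)$ by
\[
\varphi(a_j)=\varphi(b_j)=\pi(j-1/2).
\]
Put
\[
\lambda=\log\rho,\qquad\eta=\lambda/\rho,\qquad B=\lambda^2,\qquad k=\lceil3\mu^2\lambda\rceil .
\]
By Lemma \ref{Lest}, $\lambda\to\infty$ and $\lambda\le C\log m$ as $m\to\infty$ and $\nu\to0$.

\begin{lemma}\label{Ldisc}
If $m\le N(\nu)$ is large enough and $\nu$ is small enough, then (\ref{pred}) is the error filter of a recursive predictor of order at most $m+C\log m$, and
\[
|R(i\xi)|\,w\le\exp\left(-M(m,\nu)+C/\lambda\right)\quad\text{for all real }\xi .
\]
\end{lemma}

{\it Proof of Lemma \ref{Ldisc}}. The function $R$ is real, equals $1$ at $s=1$, and is finite at $s=\infty$. Its poles $-\eta\pm ib_j$ and $-B$ lie in $\Re s<0$. Its degree is less than $m+1+k$. This proves the first assertion.

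On the imaginary axis, the argument of $R_0$ equals almost everywhere the multiple of $\pi$ nearest to $\varphi$. Let $\psi(v)=\pi\lfloor v/\pi+1/2\rfloor-v$. The symmetric function $\Delta=\log R_0-G$ has bounded imaginary part, with boundary values $\psi(\varphi(y))$. In particular, $|\Im\Delta|\le\pi/2$ in $\Pi$. With $s=\eta+i\xi$ and $s_0=1+\eta$,
\begin{equation}\label{split}
\log|R(i\xi)|=\Re[G(s)-G(s_0)]+\Re[\Delta(s)-\Delta(s_0)]+k\log\left|\frac{B+1}{B+i\xi}\right| .
\end{equation}
We have to bound this by $f(\xi)-G(1)+C/\lambda$.

{\it The range $|\xi|\le B$.} By Lemma \ref{Lest}(ii), we may take $T=\lambda^4$ in Lemma \ref{Lest}(iii). It follows that
\begin{equation}\label{flat}
g(s')=\rho\,(1+O(\lambda^{-2})),\qquad s'\in\overline\Pi,\quad|s'|\le\lambda^3 .
\end{equation}
Hence $G(s)-G(i\xi)$ and $G(s_0)-G(1)$ both equal $\lambda+O(1/\lambda)$. So the first term of (\ref{split}) is at most $f(\xi)-G(1)+C/\lambda$. The third term is at most $k/B\le C/\lambda$.

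For the second term, apply (\ref{S2}) to $\Delta$. For $|y|>\lambda^3$ the kernel is $O(B/y^2)$, so this range contributes $O(1/\lambda)$. The periodic function $\psi$ has mean zero, so it has a bounded primitive $\Psi$. By (\ref{flat}),
\[
\psi(\varphi(y))=\frac1\rho\,\frac d{dy}\Psi(\varphi(y))+O(\lambda^{-2})\quad\text{for a.e. }|y|\le\lambda^3 .
\]
Integration by parts gives, for $s'=s$ and for $s'=s_0$,
\[
\left|\int_{-\lambda^3}^{\lambda^3}\frac{\psi(\varphi(y))}{s'-iy}\,dy\right|\le\frac C{\rho\eta}+\frac C{\lambda^2}\log\frac{\lambda^3}\eta\le\frac C\lambda .
\]
Thus the second term is $O(1/\lambda)$.

{\it The range $|\xi|>B$.} Since $g>0$ on the positive axis, $G(s_0)\ge G(1)$. By Lemma \ref{Lest}(i), the first term of (\ref{split}) is at most $f(\xi)-G(1)+\mu^2\lambda/2$. The function $e^\Delta$ maps $\Pi$ into $\Pi$ and is positive at $s_0$. By the Schwarz lemma,
\[
\left|e^{\Delta(s)-\Delta(s_0)}\right|\le\frac{|s+s_0|+|s-s_0|}{|s+s_0|-|s-s_0|}\le\frac{|s+s_0|^2}{s_0\eta}\le\rho\,\xi^2 .
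\]
So the second term is at most $\lambda+2\log|\xi|$. The third term is at most
\[
\frac kB-\frac k2\log\left(1+\frac{\xi^2}{B^2}\right)\le\frac kB-2\log\frac{|\xi|}B-\frac{k-2}2\log2 .
\]
Adding the three bounds, we get
\[
\log|R(i\xi)|-f(\xi)+G(1)\le\left(1+\tfrac12\mu^2-\tfrac32\mu^2\log2\right)\lambda+O(\log\lambda).
\]
Since $\mu\ge2$, this is negative for large $\lambda$. $\Box$

\medskip
{\it Proof of Theorem \ref{ThM}}. Let first $\nu>0$, and take
\[
m=\min\left(n-\log^2n,\ N(\nu)\right).
\]
Then $m\to\infty$. For large $n$, the predictor of Lemma \ref{Ldisc} has order at most $n$. By (\ref{norms}), its error is at most $\exp(-M(m,\nu)+o(1))$.

If $m=N(\nu)$, then $M(m,\nu)=M(n,\nu)=S(\nu)$, and Lemma \ref{Llow}(i) gives the matching lower bound. Otherwise, (\ref{gap}) and Lemma \ref{Lest}(ii) give
\[
M(m,\nu)\le M(n,\nu)\le\M(n,\nu;a,b)\le M(m,\nu)+\frac{\log^2n}a=M(m,\nu)+o(1),
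\]
and Lemma \ref{Llow}(ii) gives the matching lower bound. Thus, for each $\e>0$, there are $n_0$ and $\nu_0$ such that
\begin{equation}\label{unif}
|\log E_r(n,\nu)+M(n,\nu)|\le\e,\qquad n\ge n_0,\quad0<\nu\le\nu_0 .
\end{equation}

To include $\nu=0$, fix $n\ge\max(n_0,2^q)$ and let $\nu\to0$. Every convolution predictor satisfies
\begin{equation}\label{noise}
\E_r(0)\le\E_r(\nu)\le\E_r(0)+\nu\|R\|_\infty ,
\end{equation}
so $E_r(n,\nu)\to E_r(n,0)$. For small $\nu$, Lemma \ref{Lext} applies with $m=n$ and gives a pair $(a_\nu,b_\nu)$. By Lemma \ref{Lest}(ii) and (iv), $a_\nu$ stays away from $0$ and $\infty$. Along any subsequence on which $(a_\nu,b_\nu)\to(a,b)$, with $b\le\infty$, Fatou's lemma gives
\[
\liminf M(n,\nu)\ge\M(n,0;a,b)\ge M(n,0).
\]
Here we used $f+\log2\ge0$ and $\int_\Omega V\,d\sigma=1$. Together with (\ref{Mb}), this shows that $M(n,\nu)\to M(n,0)$. So (\ref{unif}) holds for $\nu=0$ as well, and the asymptotic value is attained by (\ref{pred}) built for a sufficiently small positive $\nu$ depending on $n$. Statement (i) is proved.

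For statement (ii), we evaluate (\ref{M0}). By (\ref{Mb}), the infimum may be restricted to $a\ge n^{1/q}/(C\log n)$. If $q>1$, the substitution $\xi=ay$ gives
\[
Y(a)\sim\frac{2\beta}\pi a^{q-1}\int_0^1\frac{y^{q-2}\,dy}{\sqrt{1-y^2}}=\frac{\beta A_q}{q-1}\,a^{q-1}.
\]
The minimum of $\beta A_qa^{q-1}/(q-1)+n/a$ is $\frac q{q-1}(\beta A_q)^{1/q}n^{1-1/q}$, which is the stated value.

If $q\le2$, then $n\arsinh(1/a)=n/a+o(1)$ uniformly in the restricted range. For $q=2$, we have $Y(a)=\beta\sqrt{1+a^2}=ca/4+o(1)$, so $M(n,0)=\sqrt{cn}+o(1)$. For $q=1$, the standard asymptotics of the complete elliptic integral give
\[
Y(a)=\frac c\pi\int_0^{\pi/2}\left(1-\frac{a^2\sin^2v}{1+a^2}\right)^{-1/2}dv=\frac c\pi\log(4a)+o(1).
\]
Minimization gives $M(n,0)=(c/\pi)\log(4\pi en/c)+o(1)$. Now (ii) follows from (i).

For statement (iii), let $\xi_0=(L/\beta)^{1/q}$. As $\nu\to0$, the function $p(\xi_0v)/L$ tends to $qv^q$ for $v<1$ and to $0$ for $v>1$. For small $\nu$, it is bounded by $Cv$ on $(0,2]$ and by $Cv^qe^{-v^q}$ on $[2,\infty)$. So it converges in $L_2(dv/v)$. The kernel $\log|(y+v)/(y-v)|$ has a finite norm in this space, independent of $y$. Hence
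\begin{equation}\label{lim}
\frac{\varphi_0(\xi_0y)}L\to\frac q\pi\int_0^1v^{q-1}\log\left|\frac{y+v}{y-v}\right|dv\quad\text{uniformly in }y>0,
\end{equation}
and $N(\nu)\sim\tau_qL$. If $\liminf n/L>\tau_q$, then eventually $n\ge N(\nu)$ and $M(n,\nu)=S(\nu)$. Statement (i) and Lemma \ref{Llow}(i) give $E_r(n,\nu)\sim E_r^*(\nu)$.

Let $\limsup n/L<\tau_q$. By (\ref{lim}), there are $0<y_1<y_2$ and $\delta_1>0$ such that, for small $\nu$, we have $\varphi_0-\pi n/2\ge\delta_1L$ on $(a,b)=(y_1\xi_0,y_2\xi_0)$. For this pair, $\xi_0\int_a^bV\,d\sigma$ has a positive limit. Formula (\ref{bode}) applied to $G_0$ gives
\[
S(\nu)-\M(n,\nu;a,b)=\int_a^b\left(\varphi_0-\frac{\pi n}2\right)V\,d\sigma\ge2\delta L^{1-1/q}
\]
for some $\delta>0$. Since $a\to\infty$, Lemma \ref{Llow} completes the proof of (iii).

Finally, by (ii), for each integer $j\ge1$ there is a recursive predictor with $\ell_2$ error at most $1/j$ on $\U_0(1,1/j)$. This class contains $\U_0(q,c)$ as soon as $1/j\le2^{1-q}c$. If $0<q<1$, then $S(0)<\infty$, and Lemma \ref{Llow}(i) applies. This proves (iv) and the theorem. $\Box$

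\section{On the amplification of noise required by a given accuracy}\label{secRob}
In \cite[Section IV]{D12}, the effect of noise is measured by the gain $\kappa=\|\widehat K\|_\infty$. Let $\kappa(\e)$ be the infimum of the gains of all real causal convolutions with $\widehat K\in H^\infty$ and $\E_r(0)\le\e$. These need not be rational.

\begin{corollary}\label{Cor}
Let $q>1$. As $\e\to0$,
\[
\log\kappa(\e)\sim L_\e:=c^{-1/(q-1)}\left(\frac{\pi(q-1)}q\log\frac1\e\right)^{q/(q-1)} .
\]
An error at most $\e$ with gain $\exp((1+o(1))L_\e)$ is achieved by recursive predictors of order at most $(\tau_q+o(1))L_\e$.
\end{corollary}

{\it Proof of Corollary \ref{Cor}}. Since $|f-\min(Q,L)|\le\log2$, the substitution $\xi=\xi_0v$ gives
\begin{equation}\label{Sas}
S(\nu)\sim\frac{2L}{\pi\xi_0}\int_0^\infty\frac{\min(v^q,1)}{v^2}\,dv=\frac{q\,c^{1/q}}{\pi(q-1)}\,L^{1-1/q}.
\end{equation}
Suppose that a predictor has $\E_r(0)\le\e$ and gain $\kappa$, and put $\nu=\e/(\kappa+1)$. By (\ref{noise}) and Lemma \ref{Llow}(i), $e^{-S(\nu)}\le2\e$. So $\log((\kappa+1)/\e)\ge(1-o(1))L_\e$ by (\ref{Sas}). As $\log(1/\e)=o(L_\e)$, the lower bound follows.

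Conversely, choose $\nu$ with $e^{-S(\nu)}=\e/2$, so that $L\sim L_\e$. For small $\e$, Lemma \ref{Ldisc} with $m=N(\nu)$ gives $|R|w\le\e$. Hence $\E_r(0)\le\e$ and $\kappa\le1+\e/\nu$. The order is at most $(1+o(1))N(\nu)\sim\tau_qL_\e$. $\Box$

\medskip
The predictors of \cite[Theorem 1]{D12} do not attain this relation. Their error filter is $\exp(-\gamma/(z+\alpha))$, where $\gamma\to\infty$ and $0<1-\alpha\le\gamma^{-2/(q-1)}$. Its modulus on the circle is at least $e^{-\gamma}$, so $\log(1/\e)\le\gamma+C$. Its value at $z=-1$ is $e^{\gamma/(1-\alpha)}$. Thus their $\log\kappa$ grows at least as the power $(q+1)/(q-1)$ of $\log(1/\e)$, whereas the optimal power is $q/(q-1)$.

\section{Concluding remarks}\label{secCon}
\begin{itemize}
\item[(i)] A recursive predictor of order $n$ can be realized with $n$ stored numbers and $O(n)$ operations per step, as can a predictor in (\ref{bks}). Unlike the latter, it depends on the whole past through its state. Theorem \ref{ThM} therefore concerns the size of the filter, and it does not improve (\ref{bks}) for a fixed window of observations.
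\item[(ii)] For a stationary process with spectral density $w^2$ with respect to $d\omega/2\pi$, the root mean square error of a convolution predictor equals $\E_2(\nu)$. So Theorem \ref{ThM}(i) also solves, asymptotically, the Szeg\H{o} minimum problem for these densities with polynomials replaced by real stable rational functions with free poles.
\item[(iii)] The asymptotically optimal predictors depend on $q$, $c$ and $\nu$. The sequence in Theorem \ref{ThM}(iv) does not, but no optimality is claimed for it.
\item[(iv)] The lower bounds involving $n$ are proved for linear time-invariant recursions. Time-varying and nonlinear recursions with $n$ states, and the effect of rounding the coefficients, are not treated here.
\end{itemize}

\end{document}
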